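# Attainable Convergence Rates of Gaussian Entropic Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi_\varepsilon$ be the entropic optimal coupling of two centered Gaussian measures with injective covariances $A,B$ on a separable Hilbert space, and let $\pi_0$ be their optimal coupling. The bias of the entropic cost is determined by the spectrum of $S=(A^{1/2}BA^{1/2})^{1/2}$. We show that the couplings obey no such law. If the eigenvalues of $A$, $B$ and $S$ are all of order $k^{-\alpha}$, with $\alpha>1$, then $\mathcal W_2^2(\pi_\varepsilon,\pi_0)\gtrsim\varepsilon^{1-1/\alpha}$. Every concave rate compatible with this bound, however slow, is the exact order for some such pair, and $B$ can be taken to be an orthogonal conjugate of $A$. For the same $A$, we find the sharp worst-case exponent under the condition $B\preceq LA^\theta$, $0<\theta\le1$. In $\mathbb R^d$ we settle a conjecture of Yun. The largest value of $\lim_{\varepsilon\downarrow0}\mathcal W_2^2(\pi_\varepsilon,\pi_0)/\varepsilon$ is $d/2$, although for $d\ge2$ the worst ratio before the limit has order $d\sqrt\kappa$ at condition number $\kappa$. For independent square Wishart covariances, the limit divided by $d$ converges in probability to $\frac1{12}+\frac{\sqrt3}{2\pi}\approx0.359$. This follows from an explicit limiting spectral density for the optimal transport map.

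## 1. Introduction

Entropic Optimal Transport (EOT) is used to approximate both the optimal transport cost and the coupling that attains it. Gaussian marginals are the standard test of these approximations, because the regularized problem can be solved in closed form, in Euclidean space [11, 14] and in Hilbert space [16, 7]. Yun [20] recently described the solution as a spectral shrinkage of the optimal coupling and used this description to obtain convergence rates. His formula for the cost is purely spectral. For the couplings he obtains a trace formula, upper bounds, and the exact rate for equal marginals, and he poses a conjecture on the sharp constant. We determine how far these results on couplings can be improved.

Let $\mu=\mathcal N(0,A)$ and $\nu=\mathcal N(0,B)$ on a real separable Hilbert space $\mathcal H$. **All covariances in this paper are injective and trace-class.** Let $\pi_\varepsilon$ minimize
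$$\int\|x-y\|^2\,d\pi+2\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)$$
over couplings of $\mu$ and $\nu$, and let $\pi_0$ be the optimal coupling. We study
$$\mathcal D(\varepsilon):=\mathcal W_2^2(\pi_\varepsilon,\pi_0).$$
Write $a_k$, $b_k$, $s_k$ for the eigenvalues of $A$, $B$ and $S=(A^{1/2}BA^{1/2})^{1/2}$, in decreasing order.

**Rates in Hilbert Space.** If $s_k\asymp k^{-\alpha}$ with $\alpha>1$, the bias of the cost has order $\varepsilon^{1-1/\alpha}$. When $A=B$, so does $\mathcal D(\varepsilon)$ [20, Corollaries 3.5 and 3.11]. One might expect this rate to persist whenever
$$a_k\asymp b_k\asymp s_k\asymp k^{-\alpha}.\tag{1}$$
Our main result, Theorem 3.5, shows that equal marginals give the fastest order in this class. Under (1) one always has $\mathcal D(\varepsilon)\gtrsim\varepsilon^{1-1/\alpha}$, and among concave rates this is the only restriction. For example, Wiener measure has an isometric image for which the cost converges at rate $\sqrt\varepsilon$ while $\mathcal D(\varepsilon)\asymp1/\log(1/\varepsilon)$.

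Nothing of the kind occurs for a fixed Gaussian pair in $\mathbb R^d$. There Malamut and Sylvestre [13] prove $\mathcal D(\varepsilon)\asymp\varepsilon$ for all marginals with finite entropy, moments of order $2+\delta$, and a Lipschitz Brenier map.

**Restoring a Rate.** An upper bound needs information on the relative position of the two covariances. As in the theory of ill-posed problems [5], a source condition supplies it. For $a_k\asymp k^{-\alpha}$, $L>0$ and $0<\theta\le1$, Corollary 3.6 gives
$$\sup_{B\preceq LA^\theta}\mathcal D(\varepsilon)\asymp\varepsilon^{\frac{2\theta}{1+\theta}\left(1-\frac1\alpha\right)}.$$
The upper estimate rests on a refinement of [20, Theorem 3.12], in which a minimum of two traces is replaced by a sum of minima of eigenvalues.

**The Euclidean Constant.** Conjecture 3.1 of [20] asks whether $\limsup_{\varepsilon\downarrow0}\mathcal D(\varepsilon)/\varepsilon$ is bounded in terms of $d$ alone when $\mathcal H=\mathbb R^d$. It also asks whether the value $d/2$ for $A=B$ is the worst case, and reports values near $0.36\,d$ for random covariances.

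Let $T\succ0$ be the transport map, so that $TAT=B$. The limit equals $\operatorname{tr}(T+T^{-1})^{-1}$, which answers the first two questions affirmatively. For $A=I$ this formula is a special case of Kato and Wang [12, Proposition 3.2], and the general case is short. We show in addition that the bound is not uniform in $\varepsilon$ when $d\ge2$, and find the exact order of the loss (Theorem 3.7).

The random case requires the spectrum of the matrix geometric mean $T$ of $A^{-1}$ and $B$. For independent square Wishart matrices we compute its limiting law in closed form (Theorem 3.8). We have not found this law in the literature. It gives the constant $\frac1{12}+\frac{\sqrt3}{2\pi}\approx0.359$. The ensemble used in [20] is not specified there, but this value agrees with the one reported.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms, and $\lambda_k(\cdot)$ for eigenvalues in decreasing order. The symbols $\lesssim$ and $\asymp$ hide constants independent of $k$, or of all sufficiently small $\varepsilon$.

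We use the following standard facts about trace-class $X,Y\succeq0$ [3, 17, 18].

- **Ky Fan.** $\sum_{k\ge m}\langle w_k,Xw_k\rangle\ge\sum_{k\ge m}\lambda_k(X)$ for every orthonormal basis $(w_k)$.
- **Weyl.** $\lambda_{2k-1}(X+Y)\le\lambda_k(X)+\lambda_k(Y)$ and $\lambda_{2k-1}(X^{1/2}YX^{1/2})\le\lambda_k(X)\lambda_k(Y)$.
- **Lidskii.** $\sum_k|\lambda_k(X)-\lambda_k(Y)|\le\|X-Y\|_1$.
- **Löwner–Heinz.** $X\preceq Y$ implies $X^t\preceq Y^t$ for $0<t\le1$.
- **Powers–Størmer.** $\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1$.

### 2.2. Review of Gaussian EOT

Let $B^{1/2}A^{1/2}=OS$ be the polar decomposition. By injectivity, $O$ is orthogonal. The operators $G=A^{1/2}$ and $M=B^{1/2}O$ satisfy
$$GG^*=A,\qquad MM^*=B,\qquad G^*M=M^*G=S.$$
In the terminology of [20], they are properly aligned Green's operators. By [20, Theorems 3.4 and 3.9], $\pi_\varepsilon$ is centered Gaussian with covariance
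$$\Sigma_\varepsilon=\begin{pmatrix}A&GRM^*\\ MRG^*&B\end{pmatrix},\qquad R=f_\varepsilon(S),\qquad f_\varepsilon(x)=\frac{2x}{\sqrt{4x^2+\varepsilon^2}+\varepsilon}.$$
The covariance $\Sigma_0$ of $\pi_0$ is obtained by setting $R=I$, and $\mathcal D(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

Put $\eta_\varepsilon=1-f_\varepsilon$. The function $x\eta_\varepsilon(x)=x+\varepsilon/2-\sqrt{x^2+\varepsilon^2/4}$ is increasing, and
$$\tfrac13\min(x,\varepsilon)\le x\eta_\varepsilon(x)\le\min(x,\varepsilon/2),\qquad f_\varepsilon(x)\le x/\varepsilon.\tag{2}$$
Throughout, we write
$$E=I-R=\eta_\varepsilon(S),\qquad U=G^*G,\qquad V=M^*M,\qquad N=U+V.$$
The operators $U$ and $V$ have eigenvalues $a_k$ and $b_k$.

Since $\Sigma_0=\binom GM\binom GM^{*}$, the Bures formula gives [20, Theorem 3.10]
$$\mathcal D(\varepsilon)=2\operatorname{tr}\big[N-Q^{1/2}\big],\qquad Q=N^2-UEV-VEU.\tag{3}$$
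In particular, $\mathcal D$ is additive over any orthogonal decomposition of $\mathcal H$ into subspaces invariant under both $A$ and $B$.

## 3. Convergence of Couplings

### 3.1. Spectral Bounds

As in [13], our lower bound measures how far $\pi_\varepsilon$ spreads away from the support of $\pi_0$. Proper alignment makes the normal directions explicit.

**Theorem 3.1 (Lower Bound).** *For every $\varepsilon>0$,*
$$\mathcal D(\varepsilon)\ge2\sum_k\frac{s_k^2\,\eta_\varepsilon(s_k)}{a_{\lceil k/2\rceil}+b_{\lceil k/2\rceil}}.$$

*Proof.* Let $(w_k)$ be an orthonormal eigenbasis of $N$, with eigenvalues $n_1\ge n_2\ge\dots>0$. The vectors
$$u_k=n_k^{-1/2}(Mw_k,\,-Gw_k)$$
are orthonormal in $\mathcal H\times\mathcal H$. From $G^*M=M^*G=S$ we get
$$\langle u_k,\Sigma_\varepsilon u_k\rangle=\frac2{n_k}\langle w_k,S^2Ew_k\rangle,\qquad\langle u_k,\Sigma_0u_k\rangle=0.$$
So for any coupling of $Z\sim\pi_\varepsilon$ and $Z_0\sim\pi_0$, Bessel's inequality gives
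$$\mathbb E\|Z-Z_0\|^2\ge\sum_k\mathbb E\langle Z,u_k\rangle^2=2\sum_k\frac{\langle w_k,S^2Ew_k\rangle}{n_k}.$$
Write $1/n_k=\sum_{m\le k}\delta_m$ with $\delta_m\ge0$, exchange the sums, and apply Ky Fan's inequality to each tail. This yields $\mathcal D(\varepsilon)\ge2\sum_k\lambda_k(S^2E)/n_k$. Since $x^2\eta_\varepsilon(x)$ is increasing, $\lambda_k(S^2E)=s_k^2\eta_\varepsilon(s_k)$. Weyl's inequality gives $n_k\le a_{\lceil k/2\rceil}+b_{\lceil k/2\rceil}$. ∎

The next result refines the bound $2\min\{\operatorname{tr}GEG^*,\operatorname{tr}MEM^*\}$ of [20, Theorem 3.12].

**Theorem 3.2 (Upper Bound).** *For every $\varepsilon>0$,*
$$\mathcal D(\varepsilon)\le2\sum_k\min\big\{\lambda_k(GEG^*),\,\lambda_k(MEM^*)\big\}.$$

*Proof.* For an orthogonal projection $P$, put $P^\perp=I-P$ and define operators from $\mathcal H^3$ to $\mathcal H^2$ by
$$L_\varepsilon=\begin{pmatrix}GR^{1/2}&GE^{1/2}&0\\ MR^{1/2}&0&ME^{1/2}\end{pmatrix},\qquad L_0=\begin{pmatrix}G\\ M\end{pmatrix}\begin{pmatrix}R^{1/2}&E^{1/2}P&E^{1/2}P^\perp\end{pmatrix}.$$
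Then $L_\varepsilon L_\varepsilon^*=\Sigma_\varepsilon$ and $L_0L_0^*=\Sigma_0$. Let $U'=E^{1/2}UE^{1/2}$ and $V'=E^{1/2}VE^{1/2}$. Applying $L_\varepsilon$ and $L_0$ to the same white noise gives
$$\mathcal D(\varepsilon)\le\|L_\varepsilon-L_0\|_2^2=2\operatorname{tr}\big[U'P^\perp+V'P\big].$$
Take $P$ to be the spectral projection of $U'-V'$ onto $(0,\infty)$, as in Helstrom's test for two quantum states [9]. The right side becomes $\operatorname{tr}(U'+V')-\|U'-V'\|_1$. By Lidskii's inequality this is at most $2\sum_k\min\{\lambda_k(U'),\lambda_k(V')\}$. Finally, $U'$ and $V'$ have the same eigenvalues as $GEG^*$ and $MEM^*$. ∎

On a common eigenline of $A$ and $B$, with eigenvalues $a$ and $b$, Theorem 3.2 and (2) give
$$\mathcal D(\varepsilon)\le2\min(a,b)\,\eta_\varepsilon(\sqrt{ab})\le2\min(a,\varepsilon).\tag{4}$$
Hence, if $a_k\asymp k^{-\alpha}$, every $B$ commuting with $A$ has $\mathcal D(\varepsilon)\lesssim\varepsilon^{1-1/\alpha}$. Slower rates require non-commuting covariances.

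### 3.2. A Planar Obstruction

In finite dimension, $\mathcal D$ splits exactly into the normal term from the proof of Theorem 3.1 and a non-negative remainder.

**Proposition 3.3 (Decomposition of the Error).** *If $\dim\mathcal H<\infty$, then*
$$\mathcal D(\varepsilon)=2\operatorname{tr}\big[S^2EN^{-1}\big]+\big\|N^{-1/2}(N-Q^{1/2})\big\|_2^2.\tag{5}$$

*Proof.* Expanding the square and using (3),
$$\big\|N^{-1/2}(N-Q^{1/2})\big\|_2^2=\operatorname{tr}N-2\operatorname{tr}Q^{1/2}+\operatorname{tr}[N^{-1}Q]=\mathcal D(\varepsilon)-2\operatorname{tr}[EVN^{-1}U].$$
Proper alignment gives $SU^{-1}S=V$ and $SV^{-1}S=U$. Therefore $VN^{-1}U=(U^{-1}+V^{-1})^{-1}=SN^{-1}S$, and (5) follows. ∎

The remainder can stay comparable to the largest marginal variance until $\varepsilon$ reaches a much smaller scale.

**Proposition 3.4 (Planar Block).** *Let $A$ be a covariance on $\mathbb R^2$ with eigenvalues $a$ and $a'$, where $a\ge25a'>0$, and put $\sigma=\sqrt{aa'}$. There is a covariance $B$ with the same eigenvalues such that*
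$$\mathcal D(\varepsilon)\ge\frac a{200}\quad\text{for }\varepsilon\ge4\sigma,\tag{6}$$
$$\mathcal D(\varepsilon)\le\min(a,\varepsilon)+3a\min\Big(1,\frac{\varepsilon^2}{\sigma^2}\Big)\quad\text{for all }\varepsilon>0.\tag{7}$$

*Proof.* **Step 1: Construction.** Put $p=(a+a')/5$ and $q=\sqrt{4p^2-\sigma^2}$. Since $\sigma\le a/5\le p$, we have $3p^2\le q^2\le4p^2$. Define
$$U=\begin{pmatrix}4p&q\\ q&p\end{pmatrix},\qquad V=\begin{pmatrix}4p&-q\\ -q&p\end{pmatrix},\qquad S=\begin{pmatrix}2\sigma&0\\ 0&\sigma/2\end{pmatrix}.$$
Both $U$ and $V$ have trace $a+a'$ and determinant $aa'$, and $SU^{-1}S=V$.

Choose an orthonormal basis in which $A=U$, and set $M=A^{-1/2}S$ and $B=MM^*$. Then $A^{1/2}BA^{1/2}=S^2$ and $M^*M=V$. So the notation agrees with Section 2.2, and $B$ has eigenvalues $a,a'$.

Let $\eta_1=\eta_\varepsilon(2\sigma)$ and $\eta_2=\eta_\varepsilon(\sigma/2)$. Then $\eta_1\le\eta_2\le\min(1,\varepsilon/\sigma)$. All the matrices in (5) are diagonal:
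$$N=\operatorname{diag}(8p,2p),\qquad N^2-Q=2\operatorname{diag}\big(16p^2\eta_1-q^2\eta_2,\ \ p^2\eta_2-q^2\eta_1\big).$$

**Step 2: Lower bound.** If $\varepsilon\ge4\sigma$, then $\eta_1\ge1/2$ by (2). Hence $Q_{22}\ge4p^2-2p^2+3p^2=5p^2$, and (5) gives
$$\mathcal D(\varepsilon)\ge(\sqrt5-2)^2\,\frac p2\ge\frac a{200}.$$

**Step 3: Upper bound.** Since $SN^{-1}=\frac\sigma{4p}I$, the first term of (5) equals $\frac\sigma{2p}\operatorname{tr}[SE]$. By (2), this is at most $\min(a,\varepsilon)$. The second term is at most
$$\sum_{i=1}^2\frac{(N^2-Q)_{ii}^2}{N_{ii}^3}\le\frac{(32p^2\eta_2)^2}{(8p)^3}+\frac{(8p^2\eta_2)^2}{(2p)^3}=10p\,\eta_2^2\le3a\,\eta_2^2.\qquad∎$$

When $a'\ll a$, the two marginals lie close to perpendicular lines. Their leading coordinates have correlation close to $\pm3/5$ under $\pi_0$. This correlation affects the cost only at scale $\sigma$, so the entropy removes it when $\varepsilon\gg\sigma$. The block is a non-degenerate perturbation of the orthogonal marginals example in [20].

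### 3.3. Attainable Rates

A *concave rate* is a continuous, non-decreasing, concave function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=0$. Every function that tends to zero as $\varepsilon\downarrow0$ is dominated near zero by a concave rate.

**Theorem 3.5 (Characterization of Rates).** *Let $\dim\mathcal H=\infty$, and let $A$ have eigenvalues $a_k\asymp k^{-\alpha}$ with $\alpha>1$. For a concave rate $\omega$, the following are equivalent.*

1. *$\omega(\varepsilon)\gtrsim\varepsilon^{1-1/\alpha}$.*
2. *There is a covariance $B$ satisfying (1) for which $\mathcal D(\varepsilon)\asymp\omega(\varepsilon)$.*
3. *There is an orthogonal conjugate $B$ of $A$ satisfying (1) for which $\mathcal D(\varepsilon)\asymp\omega(\varepsilon)$.*

*Proof.* Statement 3 implies statement 2. Under (1), Theorem 3.1 and (2) give
$$\mathcal D(\varepsilon)\gtrsim\sum_k\min(k^{-\alpha},\varepsilon)\asymp\varepsilon^{1-1/\alpha},$$
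so statement 2 implies statement 1. Now assume statement 1. After multiplying $\omega$ by a constant, we have $\omega(t)\ge t^{1-1/\alpha}$ on $[0,1]$.

**Step 1: Pairing the modes.** For $i\ge1$, let $t_i$ be the smallest solution of $\omega(t)=i^{1-\alpha}$. Then $0<t_i\le i^{-\alpha}$, and so
$$J_i:=t_i^{-2/\alpha}/i\ge i.$$
Fix $c_0\ge6$ so large that $a_j\le a_i/25$ whenever $j\ge c_0i$. For $i=3,6,9,\dots$ in turn, choose a previously unused integer
$$j(i)\in[c_0J_i,\,2c_0J_i],\qquad j(i)\equiv1\pmod3.$$
This is possible because the interval contains at least $i$ such integers and fewer than $i$ have been used. By construction,
$$\sigma_i:=\sqrt{a_ia_{j(i)}}\asymp(iJ_i)^{-\alpha/2}=t_i.$$

Let $(e_k)$ be the eigenbasis of $A$. On each plane $\operatorname{span}(e_i,e_{j(i)})$, define $B$ by Proposition 3.4. On the remaining eigenlines put $B=A$. Then $B$ is an orthogonal conjugate of $A$.

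The lines with $k\equiv2\pmod3$ are untouched, so $s_k\ge a_{3k}$. Weyl's inequality gives $s_{2k-1}\le a_k$. Thus (1) holds.

**Step 2: Lower bound.** Put $n(\varepsilon)=\omega(\varepsilon)^{-1/(\alpha-1)}$. Then $t_i\le\varepsilon$ exactly when $i\ge n(\varepsilon)$, and
$$\sum_{i\in3\mathbb N,\ i\ge n(\varepsilon)}a_i\asymp n(\varepsilon)^{1-\alpha}=\omega(\varepsilon).\tag{8}$$
Choose $C\ge1$ with $4\sigma_i\le Ct_i$ for all $i\in3\mathbb N$. Additivity, (6), (8) and concavity give
$$\mathcal D(\varepsilon)\ge\frac1{200}\sum_{i\in3\mathbb N,\ t_i\le\varepsilon/C}a_i\gtrsim\omega(\varepsilon/C)\ge\frac{\omega(\varepsilon)}C.$$

**Step 3: Upper bound.** By (4) and (7),
$$\mathcal D(\varepsilon)\lesssim\sum_k\min(a_k,\varepsilon)+\sum_{i\ge n(\varepsilon)}a_i+\sum_{i<n(\varepsilon)}a_i\frac{\varepsilon^2}{t_i^2}.$$
The first two sums are $O(\omega(\varepsilon))$. In the third we have $t_i>\varepsilon$, so concavity gives $\varepsilon/t_i\le\omega(\varepsilon)/\omega(t_i)=\omega(\varepsilon)\,i^{\alpha-1}$. That sum is therefore at most a constant times
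$$\omega(\varepsilon)^2\sum_{i<n(\varepsilon)}i^{\alpha-2}\lesssim\omega(\varepsilon)^2\,n(\varepsilon)^{\alpha-1}=\omega(\varepsilon).\qquad∎$$

The construction makes $B$ large in directions where $A$ is very small. A source condition limits this.

**Corollary 3.6 (Sharp Rate under a Source Condition).** *Let $L>0$ and $0<\theta\le1$. If $B\preceq LA^\theta$, then for every $\varepsilon>0$,*
$$\mathcal D(\varepsilon)\le2\sum_k\min\Big\{a_k,\ L^{\frac1{1+\theta}}\varepsilon^{\frac{2\theta}{1+\theta}}\Big\}.\tag{9}$$
*If $\dim\mathcal H=\infty$ and $a_k\asymp k^{-\alpha}$ with $\alpha>1$, then*
$$\sup_{B\preceq LA^\theta}\mathcal D(\varepsilon)\asymp\varepsilon^{\frac{2\theta}{1+\theta}\left(1-\frac1\alpha\right)},$$
*and a single $B$, independent of $\varepsilon$, attains this order.*

*Proof.* By (2),
$$x^2\eta_\varepsilon(x)\le\min(x^2,\varepsilon x)\le\varepsilon^{\frac{2\theta}{1+\theta}}x^{\frac2{1+\theta}}.$$
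Since $S^2\preceq LA^{1+\theta}$, the Löwner–Heinz inequality gives
$$A^{1/2}(MEM^*)A^{1/2}=S^2E\preceq\beta A,\qquad\beta:=L^{\frac1{1+\theta}}\varepsilon^{\frac{2\theta}{1+\theta}}.$$
The range of $A^{1/2}$ is dense, so $MEM^*\preceq\beta I$. Also $GEG^*\preceq A$. Theorem 3.2 now gives (9), and with it the upper estimate for the supremum.

For the lower estimate, apply the construction of Theorem 3.5 with $\omega(\varepsilon)=\varepsilon^{\frac{2\theta}{1+\theta}(1-\frac1\alpha)}$. Then $J_i=i^{1/\theta}$, so $a_{j(i)}^\theta\asymp a_i$. On the $i$-th plane we have $B\preceq a_iI$ and $A^\theta\succeq a_{j(i)}^\theta I$. On the untouched lines we have $B=A\preceq a_1^{1-\theta}A^\theta$. Hence $B\preceq L'A^\theta$ for some $L'$.

Replace $B$ by $cB$, where $c=L/L'$. The new couplings are the images of $\pi_{\varepsilon/\sqrt c}$ and $\pi_0$ under the bi-Lipschitz map $(x,y)\mapsto(x,\sqrt c\,y)$. The order of $\mathcal D$ is therefore unchanged. ∎

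**Example 3.1 (Brownian Motion).** Let $\mu$ be Wiener measure on $L^2[0,1]$, so that $\alpha=2$. Consider the images of $\mu$ under orthogonal maps for which (1) holds. For all of them the bias of the cost has order $\sqrt\varepsilon$. The order $\mathcal D(\varepsilon)\asymp\varepsilon^\gamma$ occurs exactly for $\gamma\in(0,1/2]$. The order $1/\log(1/\varepsilon)$ also occurs, by taking $\omega(\varepsilon)=1/\log(e^2/\varepsilon)$.

**Remark 3.1 (Other Shrinkage Functions).** The proofs of (3), (5) and (6) use only $0\le f_\varepsilon(x)\le\min(1,x/\varepsilon)$. So for the covariances constructed above, $\mathcal D(\varepsilon)\gtrsim\omega(\varepsilon)$ holds for every spectral filter satisfying this bound, including hard thresholding at level $\varepsilon$.

### 3.4. The Euclidean Constant

Let $\mathcal H=\mathbb R^d$, and let $T=A^{-1/2}SA^{-1/2}$ be the optimal transport map.

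**Theorem 3.7 (Worst-Case Constants).**

1. *For all $A,B\succ0$,*
$$\lim_{\varepsilon\downarrow0}\frac{\mathcal D(\varepsilon)}\varepsilon=\operatorname{tr}\big[(T+T^{-1})^{-1}\big]\le\frac d2,$$
*with equality if and only if $A=B$.*
2. *For $d\ge2$ and $\kappa\ge1$,*
$$\frac{d\sqrt\kappa}{2400}\le\sup\Big\{\frac{\mathcal D(\varepsilon)}\varepsilon:\ \varepsilon>0,\ \ A,B\succ0,\ \ \frac{a_1}{a_d}\le\kappa\Big\}\le d\sqrt\kappa.$$

*Proof.* 1. We have $Q=N^2+O(\varepsilon)$, so the second term of (5) is $O(\varepsilon^2)$. Also $2S^2E=\varepsilon S+O(\varepsilon^2)$. The limit is therefore $\operatorname{tr}[SN^{-1}]$. Since $M=TG$, we have $S=G^*TG$ and $N=G^*(I+T^2)G$, which gives the formula. Finally, $t+1/t\ge2$ for $t>0$, with equality only at $t=1$.

2. Use the Powers–Størmer inequality, the identity $M^*=SA^{-1/2}$, and the bound $\|ES\|_\infty\le\varepsilon/2$:
$$\mathcal D(\varepsilon)\le\big\|\Sigma_\varepsilon^{1/2}-\Sigma_0^{1/2}\big\|_2^2\le\|\Sigma_\varepsilon-\Sigma_0\|_1=2\big\|A^{1/2}ESA^{-1/2}\big\|_1\le d\sqrt\kappa\,\varepsilon.$$
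For $\kappa<25$, the lower bound follows from part 1 with $A=B=I$. For $\kappa\ge25$, take $\lfloor d/2\rfloor\ge d/3$ copies of the planar block with $a=\kappa$ and $a'=1$. If $d$ is odd, add a line with $A=B=1$. Then apply (6) at $\varepsilon=4\sqrt\kappa$. ∎

### 3.5. Random Covariances

**Theorem 3.8 (The Wishart Transport Map).** *Let $A=Z_1Z_1^*/d$ and $B=Z_2Z_2^*/d$, where $Z_1,Z_2$ are independent $d\times d$ matrices with independent real standard Gaussian entries. As $d\to\infty$, the empirical spectral distribution of $\Lambda=T+T^{-1}$ converges weakly in probability to the law with density*
$$\psi(\lambda)=\frac{24\sqrt3}{\pi\,\lambda(\lambda+4)\sqrt{(\lambda-2)(\lambda+6)}},\qquad\lambda>2.$$
*The expected spectral distribution of $T$ converges weakly to the law with density*
$$\frac{12\sqrt3\;t(t+1)}{\pi\,(t^2+1)(t^2+4t+1)\sqrt{t^2+6t+1}},\qquad t>0.$$
*Moreover,*
$$\frac1d\,\lim_{\varepsilon\downarrow0}\frac{\mathcal D(\varepsilon)}\varepsilon\ \longrightarrow\ \frac1{12}+\frac{\sqrt3}{2\pi}\qquad\text{in probability}.$$

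We use one known fact about these matrices: for every $k$,
$$\frac1d\operatorname{tr}\big[(AB)^k\big]\longrightarrow\frac1{2k+1}\binom{3k}k\qquad\text{in probability}.\tag{10}$$
This is the Fuss–Catalan limit for a product of two asymptotically free Wishart matrices [1, 10]. The eigenvalues of $AB$ are the $s_i^2$. Hence $\rho_d=\frac1d\sum_i\delta_{s_i}$ converges weakly in probability to the measure $\rho$ of Lemma A.1, which is supported on $[0,s_*]$ with $s_*=3\sqrt3/2$.

We recover the spectrum of $\Lambda$ from $\rho$ by integration by parts. This is the loop equation method, and the passage from one spectrum to another is in the spirit of work on two-matrix models [15, 4, 8].

*Proof.* **Step 1: A conditional density.** Put $X=T^{1/2}AT^{1/2}$. It has the same eigenvalues $s_i$ as $S=A^{1/2}TA^{1/2}$. The map
$$(T,X)\mapsto(A,B)=\big(T^{-1/2}XT^{-1/2},\ T^{1/2}XT^{1/2}\big)$$
is a bijection on pairs of positive definite matrices.

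For fixed $A$, the derivative of $T\mapsto TAT$ on symmetric matrices is $H\mapsto HAT+TAH$. The substitution $H=T^{1/2}H'T^{1/2}$ shows that it is conjugate to $H'\mapsto H'X+XH'$. Its determinant is therefore $\prod_{i\le j}(s_i+s_j)$. For fixed $T$, the Jacobian of $X\mapsto A$ depends only on $T$.

The density of $(A,B)$ is proportional to
$$(\det A\det B)^{-1/2}e^{-\frac d2\operatorname{tr}(A+B)}=(\det X)^{-1}e^{-\frac d2\operatorname{tr}(\Lambda X)}.$$
So the conditional density of $X$ given $T$, on the positive definite cone, is
$$p(X)\propto\prod_{i<j}(s_i+s_j)\;e^{-\frac d2\operatorname{tr}(\Lambda X)}.$$

**Step 2: Integration by parts.** Fix $\ell\ge0$ and $z<0$. Let
$$K=(\Lambda+\ell I)^{-1}\preceq\tfrac12I,\qquad\phi(x)=\frac x{z-x},\qquad F(X)=\tfrac12\big(\phi(X)K+K\phi(X)\big).$$
The field $F$ is smooth on the closed cone, and it and its derivative are bounded there. The density $p$ is a polynomial times a decaying exponential. At almost every boundary point the normal is $v\otimes v$, where $Xv=0$, and $\langle v,F(X)v\rangle=0$ because $\phi(0)=0$. The divergence theorem gives
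$$\mathbb E\big[\operatorname{div}F+\langle F,\nabla\log p\rangle\,\big|\,T\big]=0.$$
In an eigenbasis of $X$, using $K\Lambda=I-\ell K$, we have
$$\operatorname{div}F=\sum_iK_{ii}\phi'(s_i)+\frac12\sum_{i\ne j}K_{ii}\frac{\phi(s_i)-\phi(s_j)}{s_i-s_j},$$
$$\langle F,\nabla\log p\rangle=\sum_{i\ne j}\frac{K_{ii}\,\phi(s_i)}{s_i+s_j}-\frac d2\sum_i\phi(s_i)(1-\ell K_{ii}).$$
Define the random measure $m_d=\frac1d\sum_iK_{ii}\delta_{s_i}$, which satisfies $0\le m_d\le\rho_d/2$. Define also the kernel
$$k(x,y)=\frac z{(z-x)(z-y)}+\frac{2\phi(x)}{x+y}.$$
It is bounded and continuous on $[0,\infty)^2\setminus\{(0,0)\}$. Multiplying the identity by $2/d^2$ gives
$$\mathbb E\Big[\iint k(x,y)\,m_d(dx)\rho_d(dy)+\ell\int\phi\,dm_d-\int\phi\,d\rho_d\ \Big|\ T\Big]=O(1/d),\tag{11}$$
where the constant depends only on $z$.

**Step 3: The limiting equation.** Along any sequence of dimensions, let $\Omega_d$ be events that depend only on $T$ and have probabilities bounded away from zero. Conditionally on $\Omega_d$, we still have $\rho_d\to\rho$ in probability. Along a subsequence, therefore,
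$$\mathbb E[m_d\mid\Omega_d]\to m\le\rho/2,\qquad\mathbb E[m_d\otimes\rho_d\mid\Omega_d]\to m\otimes\rho$$
weakly. The second limit follows by testing against product functions. Since $m\otimes\rho$ does not charge $(0,0)$, we can pass to the limit in (11).

Put
$$h(z)=\int\frac{\rho(dx)}{z-x},\qquad w(z)=\int\frac{m(dx)}{z-x},\qquad\Phi(x)=\ell-2h(-x).$$
The function $x\Phi(x)$ is bounded on $(0,s_*]$, and the limit of (11) reads
$$z\,h(z)w(z)+\int\frac{x\Phi(x)}{z-x}\,m(dx)=z\,h(z)-1.$$
This holds for $z<0$, and hence on $\mathbb C\setminus[0,s_*]$ by analytic continuation.

The measure $m$ has a density, because $m\le\rho/2$. Taking imaginary parts of the boundary values gives
$$\operatorname{Im}\Big[\big(h(x+i0)+\Phi(x)\big)\big(1-w(x+i0)\big)\Big]=0\quad\text{for a.e. }x\in(0,s_*).\tag{12}$$
Write $x=s_*/\cosh3t$ with $t>0$. By Lemma A.1, the first factor in (12) is the complex conjugate of
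$$\zeta(t):=\ell-2+2\sqrt3\cosh t+2i\sinh t=\ell-2+4\cosh(t+i\pi/6).$$
Note that $0<\arg\zeta(t)<\pi/2$.

**Step 4: Solving for the mass of $m$.** The function $1-w$ has non-negative imaginary part on the upper half-plane. Near infinity it is holomorphic, real on the real axis, and tends to $1$. By the exponential representation of such functions [2], its boundary values are finite and non-zero almost everywhere, and
$$1-w(z)=\exp\int_{\mathbb R}\frac{\xi(x)}{x-z}\,dx,\qquad\xi(x)=\frac1\pi\arg\big(1-w(x+i0)\big)\in[0,1].$$
For $x<0$ we have $w(x)\le0$. For $x>s_*$ we have $w(x)\le h(s_*)/2=1-1/\sqrt3<1$. So $\xi$ vanishes outside $[0,s_*]$.

On $(0,s_*)$, equation (12) says that $1-w(x+i0)$ is a real multiple of $\zeta(t)$. The multiple is non-zero, and it is positive because the imaginary part is non-negative. Thus $\pi\xi=\arg\zeta$. Comparing coefficients of $1/z$ and integrating by parts,
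$$m(\mathbb R)=\frac1\pi\int_0^{s_*}\arg\zeta\;dx=\frac1\pi\int_0^\infty\frac{s_*}{\cosh3t}\operatorname{Im}\frac{\zeta'(t)}{\zeta(t)}\,dt.$$

For $\tau=t+i\pi/6$ we have $i\cosh3t=\sinh3\tau=(4\cosh^2\tau-1)\sinh\tau$. The last integrand is therefore $\operatorname{Re}\Psi(t+i\pi/6)$, where
$$\Psi(\tau)=\frac{6\sqrt3}{(4\cosh^2\tau-1)(\ell-2+4\cosh\tau)}.$$
On the strip $0\le\operatorname{Im}\tau\le\pi/6$ we have $\operatorname{Re}\cosh\tau\ge\sqrt3/2$. So $\Psi$ is holomorphic there, and it decays exponentially. It is also real on the imaginary axis, so the vertical side of the half-strip contributes nothing to the real part. Shifting the contour to the real axis and substituting $\lambda=4\cosh\tau-2$ gives
$$m(\mathbb R)=\frac1\pi\int_0^\infty\Psi(\tau)\,d\tau=\int_2^\infty\frac{\psi(\lambda)}{\lambda+\ell}\,d\lambda=:c_\ell.$$

**Step 5: Conclusion.** The mass $m_d(\mathbb R)=\frac1d\operatorname{tr}(\Lambda+\ell I)^{-1}$ depends only on $T$. Suppose that, for some $\delta>0$, the event $\{m_d(\mathbb R)>c_\ell+\delta\}$ had probability bounded below along a subsequence. Taking it as $\Omega_d$ would contradict Step 4. The same applies to $\{m_d(\mathbb R)<c_\ell-\delta\}$. Hence
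$$\frac1d\operatorname{tr}(\Lambda+\ell I)^{-1}\to c_\ell\quad\text{in probability, for every }\ell\ge0.$$
By Lemma A.2, $\psi$ is a probability density, so this convergence of Stieltjes transforms proves the first claim.

Exchanging $A$ and $B$ replaces $T$ by $T^{-1}$. The expected spectral distribution of $T$ is thus invariant under $t\mapsto1/t$, and its limit has density $\frac12\psi(t+1/t)\,|1-t^{-2}|$. This is the second claim. The third follows from the case $\ell=0$, Theorem 3.7 and Lemma A.2. ∎

## 4. Discussion

Spectral decay determines the convergence rate of the Gaussian entropic cost. For the couplings, even polynomial decay of all three relevant spectra gives only a lower bound. Two nearly perpendicular modes can be strongly correlated under $\pi_0$ at almost no gain in cost, and the regularized coupling recovers this correlation only at very small $\varepsilon$. A small bias in the cost therefore does not certify an accurate coupling.

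Equal marginals play opposite roles in the two settings. They maximize the limiting constant in $\mathbb R^d$, yet they give the fastest order in the infinite-dimensional class (1). The two facts are compatible because the Euclidean limit is not uniform in the condition number.

Our characterization is restricted to injective Gaussian covariances with polynomial spectra, and we have not optimized the constants in Theorem 3.7(2).

## Appendix A. Lemmas

The measure below is a rescaled Bures distribution, whose relation to the Fuss–Catalan law is known [19, 6]. We verify the formulas that we need.

**Lemma A.1.** *Let $s_*=3\sqrt3/2$. The probability measure $\rho$ on $[0,\infty)$ whose even moments are the limits in (10) is supported on $[0,s_*]$. Its density at $x=s_*/\cosh3t$ is $\frac2\pi\sinh t$. For $t\ge0$, its Stieltjes transform $h$ satisfies*
$$h(x+i0)=2-\tfrac2{\sqrt3}\cosh t-2i\sinh t,\qquad h(-x)=2-\tfrac4{\sqrt3}\cosh t.$$

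*Proof.* The function $\cos(\frac13\arccos u)$ extends holomorphically to $\mathbb C\setminus(-\infty,-1]$. On $\mathbb C\setminus[0,s_*]$ define
$$r(z)=\tfrac2{\sqrt3}\cos\big(\tfrac13\arccos(-s_*/z)\big),\qquad h(z)=2-2r(z).$$
The triple-angle formula gives $r^3-r=-1/z$, and $r(\infty)=1$. Hence $h(z)\sim1/z$ at infinity and $h(z)=O(|z|^{-1/3})$ at zero.

The arccosine equals $\pi-3it$ at $z=x+i0$, and $\pm3it$ at $z=-x$. This gives the two displayed values. Cauchy's formula then shows that $h$ is the Stieltjes transform of the stated probability density.

For large $z$, the numbers $r(z)$ and $-r(-z)$ are distinct roots of $u^3-u+1/z$. The third root is $r(-z)-r(z)=\frac12(h(z)-h(-z))$. So the generating function of the even moments,
$$\mathcal F(z)=\tfrac z2\big(h(z)-h(-z)\big)=\sum_{k\ge0}z^{-2k}\int x^{2k}\,d\rho,$$
satisfies $\mathcal F=1+z^{-2}\mathcal F^3$. This equation characterizes the Fuss–Catalan numbers in (10). Since the support is compact, these moments determine the measure on $[0,\infty)$. ∎

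**Lemma A.2.** *The function $\psi$ is a probability density on $(2,\infty)$, and*
$$\int_2^\infty\frac{\psi(\lambda)}\lambda\,d\lambda=\frac1{12}+\frac{\sqrt3}{2\pi}.$$

*Proof.* For $|c|<4$,
$$I(c):=\int_4^\infty\frac{du}{(u-c)\sqrt{u^2-16}}=\frac{\arccos(-c/4)}{\sqrt{16-c^2}}.$$
Substituting $u=\lambda+2$ and using partial fractions,
$$\int\psi=\frac{6\sqrt3}\pi\big(I(2)-I(-2)\big)=1,\qquad\int\frac\psi\lambda=\frac{6\sqrt3}\pi\,I'(2)-\frac14.$$
The second value follows from $I'(2)=\frac1{12}+\frac\pi{18\sqrt3}$. ∎
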